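# Global Interactions in Planar Random Fields: Exact MAP Inference under a Connectedness Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary random field with submodular pairwise potentials can be minimized by one graph cut, but the problem becomes NP-hard when the foreground must be connected. We prove that on planar graphs this hardness requires many pieces to be joined. If the unconstrained maximum a posteriori (MAP) labeling has $k$ foreground components, then an optimal connected labeling can be computed in time $n^{O(k^3)}$. The same holds for labelings with at most a given number of components, and for labelings that connect $k$ given seeds. In particular, the two-seed problem of Vicente, Kolmogorov, and Rother is solvable in polynomial time on pixel grids and planar superpixel graphs. The unary potentials are arbitrary, and the foreground may have any shape and any number of holes. On three-dimensional grids the problems are NP-hard already for $k=2$. The proof constructs from the energy a polynomial-size dictionary of paths, and shows that an optimal foreground has a tree decomposition whose bags are unions of $O(k)$ of these paths.

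**Key words.** Markov random fields, connectedness, graph cuts, planar graphs, exact inference

**AMS subject classifications.** 90C27, 90C35, 68Q25, 05C10

## 1. Introduction.

Let $G=(V,\mathcal E)$ be a graph with $n$ nodes, each labeled foreground or background. We identify a labeling with its foreground $A\subseteq V$, and a node set with the subgraph it induces. Our random field has the distribution $p(A)\propto\exp(-E(A))$, where

$$E(A)=\sum_{v\in A}\theta_v+\sum_{uv\in\mathcal E:\;u,v\in A}\theta_{uv},\qquad \theta_{uv}\le 0. \tag{1.1}$$

The coefficients are rational, and $\theta_v$ may have either sign. Up to a constant, these are the binary energies with submodular pairwise potentials, such as the Potts model with an arbitrary data term. A minimum cut gives an unconstrained minimizer [13].

**Connected MAP inference.** This minimizer often breaks an object into several pieces. Vicente, Kolmogorov, and Rother [18] formulated two remedies.

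- **C0.** Minimize $E(A)$ over connected sets $A$. The empty set counts as connected.
- **C1.** Given a set $T$ of *seeds*, minimize $E(A)$ over the sets $A$ that contain $T$ within one component. They consider $|T|=2$.

Both problems are NP-hard in general graphs. Nowozin and Lampert [14] express C0 by a global potential function and solve a linear programming relaxation of it. They leave open what can be guaranteed about the result, and how to treat a prescribed number of components. We solve the unrelaxed problem.

**Theorem 1.1 (exact inference).** *Let $G$ be planar and let $E$ have the form (1.1). Each of the following problems can be solved exactly and deterministically with $n^{O(k^3)}$ arithmetic operations.*

*(a) Given an unconstrained minimizer with $k\ge1$ components and an integer $m\ge 1$, minimize $E$ over the sets with at most $m$ components. The case $m=1$ is C0.*

*(b) Solve C1 with $k$ seeds. Here the unconstrained minimizer may have any number of components.*

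Some dependence on $k$ is unavoidable, because C0 contains the NP-hard Steiner tree problem on grids [12]. Planarity cannot be dropped either.

**Theorem 1.2 (hardness in three dimensions).** *On three-dimensional grids, C1 is NP-hard with two seeds, and C0 is NP-hard even when an unconstrained minimizer with two components is given.*

**Outline of the method.** The cost of forcing a path into the foreground is not a sum over its nodes. The best labeling around the path may be wide and full of holes, so a dynamic program seems to need exponentially many states for one cross-section.

We try to list all possible holes, and we discard a candidate when another candidate overlaps its boundary in many separate places. A linear algebra argument keeps the list small. If a true hole is discarded, the candidate responsible exposes many disjoint separators of the optimal foreground, and one of them can be reconstructed by a graph cut. Either outcome supplies the states that the dynamic program needs.

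### 1.1. Related work.

The DijkstraGC method [18] and the topology cuts of Zeng et al. [20] do not guarantee a global optimum. Chen, Freedman, and Lampert [6] enforce topology by perturbing the unary potentials. Stühmer, Schröder, and Cremers [17] obtain a global optimum after replacing connectedness by connectedness along a fixed tree. The separator inequalities of [14] were studied further by Wang, Buchanan, and Butenko [19] and are used in exact branch-and-cut solvers [15], which have no polynomial time bound. Without pairwise terms, Theorem 1.1 reduces to the Steiner tree recursion of Dreyfus and Wagner [7].

The closest polynomial algorithms concern cuts in undirected planar graphs. Duan and Xu [10] separate two nodes from a third while keeping them connected. Bezáková and Langley [4] and Bentert et al. [3] treat more terminals. In these problems the whole network, including source and sink, is planar. A data term attaches source and sink to every pixel and destroys this property.

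Biedl et al. [5] do allow nonnegative penalties on faces. They find the cheapest weakly simple closed curve around $k$ required faces in time $O(3^kn^3)$. Their region is bounded by a single curve, so a hole has to be reached by a slit whose length is paid for. Unrestricted holes are the main difficulty in the present work. Two other relatives of C1, with node cuts and with directed reachability, are NP-hard even on planar graphs [8, 9]. To our knowledge, no polynomial algorithm was known for Theorem 1.1 with $k=2$, even for the Potts model on a grid.

We borrow three tools. Lemma 3.2 is Alon's polynomial argument for neighborly families [1]. Cutting a region along the paths of a spanning tree is the classical way to bound the treewidth of a planar graph by its radius [16]; our chords play the role of the straight chords in [5]. The last step of section 4 follows the decompositions of Andreae [2] and Dujmović et al. [11].

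Section 2 describes optimal labelings. Section 3 builds the dictionary, section 4 proves the structure theorem, and section 5 gives the inference algorithm. Supporting proofs are in Appendix A, and Theorem 1.2 is proved in Appendix B.

## 2. Optimal connected labelings.

Both parts of Theorem 1.1 reduce to the following statement, as shown in Appendix A.

**Theorem 2.1 (seeded problem).** *Let $G$ be planar, let $E$ of the form (1.1) satisfy $E(A)\ge0$ for all $A$, and let $T$ be a set of $k\ge1$ nodes in one component of $G$. A connected set of minimum energy containing $T$ can be found with $n^{O(k^3)}$ operations.*

We may assume that $G$ is a simple triangulation of the sphere. To achieve this, pad $G$ to at least four nodes and add edges to triangulate it. Subdivide every added edge, and put into each face a new node joined to its boundary. New edges get coefficient zero, and new nodes get a prohibitively large one.

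Write $N(W)$ for the set of nodes outside $W$ with a neighbor in $W$. We use the following form of planar duality.

**(D)** If $W$ and $V\setminus W$ are nonempty and connected, the edges between them form a cycle in the dual graph. Consecutive edges on this cycle share a triangle, so $N(W)$ is connected.

For a set $D$ of triangles, let $\partial D$ be the set of edges lying on exactly one triangle of $D$. All degrees in $\partial D$ are even.

The energy satisfies

$$E(A\cup A')+E(A\cap A')\le E(A)+E(A'), \tag{2.1}$$

with equality if no edge joins $A\setminus A'$ to $A'\setminus A$. The same is true of $\bar E(O)=E(V\setminus O)$, the energy as a function of the background.

**Definition 2.2 (closure and stability).** *Let $f(A)=\min\{E(A'):A'\supseteq A\}$, and let $\operatorname{cl}(A)$ be the smallest set attaining this minimum. A set $O$ is* stable over *$K\subseteq O$ if $\bar E(O)\le\bar E(O')$ whenever $K\subseteq O'\subseteq O$. It is* stable *if this holds with $K=\emptyset$.*

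One minimum cut computes a closure or tests stability. The function $f$ is monotone and submodular, and $V\setminus\operatorname{cl}(A)$ is stable.

From now on, $S$ is an optimal solution of the seeded problem with as few nodes as possible, and $B=V\setminus S$. All components of $B$ are called *holes*.

**Definition 2.3 (blocker).** *A* blocker *is a connected set $X\subseteq S$ such that no component of $S\setminus X$ contains $T$.*

Thus a blocker meets every connected subset of $S$ that contains $T$. A single seed is a blocker.

**Lemma 2.4.**

*(a) A stable set that is disjoint from $A$ is disjoint from $\operatorname{cl}(A)$.*

*(b) If $K\subseteq F\subseteq B$ and no edge joins $F\setminus K$ to $B\setminus F$, then $F$ is stable over $K$. In particular, $B$ and all holes are stable.*

*(c) For every hole $H$, the sets $V\setminus H$ and $N(H)\subseteq S$ are connected.*

*(d) If $O$ is stable over a set $K\subseteq B$, then every component of $O\cap S$ is a blocker.*

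Part (d) says that wherever a stable background region enters $S$, it has to cut the seeds apart or contain one. Such cuts are mostly arranged in series, in the following sense.

Let $\mathcal X$ be a family of pairwise disjoint blockers. Two members, or a member and a seed, are *linked* if they are joined by a path in $S$ that meets no other member. A member is *plain* if it is linked to no seed and to at most two members, each of which is itself linked to at most two members.

**Lemma 2.5.** *In any family of pairwise disjoint blockers, all but at most $10k$ members are plain.*

## 3. A dictionary of paths.

Fix a seed $r$ and a spanning tree of $G$ rooted at $r$, with parent map $p$. Put $c=60k+1$.

**Definition 3.1 (witness).** *A* witness *is a tuple $(\Lambda;Y_1,\dots,Y_c)$ of node sets in which the $Y_i$ are connected, are pairwise disjoint, and all meet $\Lambda$. It is* valid *if $\Lambda$ is a connected subset of $S$ and every component of every $Y_i\cap S$ is a blocker.*

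The algorithm cannot test validity, so it keeps every witness that it records.

To bound its lists we encode objects as partial functions. A *conflict* of two partial functions is an argument at which both are defined and their values differ.

**Lemma 3.2 (see Alon [1]).** *Consider a family of partial functions that together use at most $M$ argument–value pairs. If any two of them have at least one and at most $q$ conflicts, then the family has at most $(M+1)^q$ members.*

### 3.1. Pieces of holes.

Let $F\subseteq V\setminus\{r\}$. The *exit* $v^F$ of a node $v$ is the first node outside $F$ on the tree path from $v$ to $r$. For an ancestor $z$ of $v$, write $[v,z)$ for the tree path from $v$ to $z$ without $z$. If $v\notin F$, then $v^F=v$ and $[v,v^F)=\emptyset$.

The edges $\{v,p(v)\}$ with $v\in F$ are the *stems* of $F$. All other edges with an end in $F$ are its *gates*. For a directed edge $e$, let $\bar e$ be its reverse and $\Delta(e)$ the triangle on its left. For a directed gate $e$, let $D(F,e)$ be the set of triangles reachable from $\Delta(e)$ by crossing gates other than $e$.

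**Definition 3.3 (piece).** *Let $e=(u,v)$ be a gate of $F$, and let $D=D(F,e)$. The pair $(F,e)$ is a* piece *if*

1. *$\Delta(\bar e)\notin D$, and the gates between triangles of $D$ form a tree on $D$ in the dual graph;*
2. *$F$ is the union of the paths $[x,x^F)$ over all corners $x$ of triangles of $D$.*

*Its* chord *is $\chi=(e,u^F,v^F)$, with node set $K(\chi)=[u,u^F)\cup[v,v^F)$. Its* apex *is the third corner of $\Delta(e)$. Its* rim *is the set of exits of all corners of $D$.*

One should picture the part of a hole cut off by a chord. The rim is the foreground that borders this part.

Root the tree $D$ at $\Delta(e)$. Every triangle of $D$ has the form $\Delta(e')$, where $e'$ is the gate to its parent, or $e'=e$ at the root. Let $D'$ be the subtree rooted at this triangle, and let $F'$ be the union of $[x,x^F)$ over the corners $x$ of $D'$. These corners have the same exits for $F'$ as for $F$. Hence $(F',e')$ is a piece with triangle set $D'$, which we call a *subpiece*. If $w$ is the apex of $(F,e)$, then

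$$F=K(\chi)\cup[w,w^F)\cup F_1\cup F_2, \tag{3.1}$$

where $F_1,F_2$ are the subpieces at the children of $\Delta(e)$. A missing child contributes the empty set.

**Lemma 3.4.** *Let $(F,e)$ be a piece with chord $\chi$. All triangles at a node of $F\setminus K(\chi)$ belong to $D(F,e)$, and the rim is connected.*

For a hole $H$ and a directed gate $e$ of $H$, let $H_e$ be the union of $[x,x^H)$ over the corners $x$ of $D(H,e)$. We call $(H_e,e)$ a *true piece* of $H$.

**Lemma 3.5.** *Every hole $H$ has a gate. For each directed gate $e$, the pair $(H_e,e)$ is a piece that is stable over the node set of its chord. Its rim lies in $N(H)$, its subpieces are true pieces of $H$, and $H=H_e\cup H_{\bar e}$.*

The *code* of a piece is the partial function that maps the chord of each subpiece to the exit of that subpiece's apex.

**Lemma 3.6.** *Let $(F,e)$ and $(F',e)$ be distinct pieces with the same chord. Their codes have a conflict. If they have at least $2c-1$ conflicts, then, after exchanging the two if necessary, the rim of $F$ meets at least $c$ components of $F'\setminus F$.*

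### 3.2. Routes around holes.

Next we follow a tree path and go around the holes that it meets. Let $\mathcal H$ be a family of nonempty, connected, stable subsets of $V\setminus\{r\}$.

**Definition 3.7 (route).** *A* route *is a sequence $x_0,H_1,x_1,\dots,H_\ell,x_\ell$, with $\ell\ge0$ and pairwise disjoint sets $H_i\in\mathcal H\cup\{\emptyset\}$, in which every step has one of two forms:*

- *$H_i=\emptyset$ and $x_i=p(x_{i-1})$;*
- *$p(x_{i-1})\in H_i$, and $x_i$ is the parent of the last node of $H_i$ on the tree path from $x_{i-1}$ to $r$.*

*Its* rim *is $\{x_0,\dots,x_\ell\}\cup\bigcup_iN(H_i)$. Its* code *maps $x_{i-1}$ to $H_i$ for each $i$.*

**Lemma 3.8.** *The codes of two distinct routes with the same ends have a conflict. If they have at least $2c-1$ conflicts, then the rim of one route meets at least $c$ sets of the other.*

### 3.3. Building the dictionary.

In Algorithm 1, each candidate is compared with all candidates of the same step, including those that are discarded.

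---

**Algorithm 1.** Dictionary construction.

1. **Pieces.** Set $\mathcal P_0=\emptyset$. For $j=1,\dots,2n$:
   - Form all pairs $(F,e)$ as in (3.1). Try every directed edge $e$, all exits for the corners of $\Delta(e)$, and all $F_1,F_2$ that are empty or occur in $\mathcal P_{j-1}$. The *candidates* are those pairs that are pieces and are stable over the node set of their chord.
   - Discard a candidate $F$ if its rim $\Lambda$ meets $c$ components $Y_1,\dots,Y_c$ of $F'\setminus F$, for some candidate $F'$ with the same chord. Record one such witness $(\Lambda;Y_1,\dots,Y_c)$.
   - Let $\mathcal P_j$ be the set of remaining candidates.
2. **Holes.** Let $\mathcal H$ consist of the connected stable sets that are unions of two sets from $\mathcal P_{2n}$.
3. **Routes.** For each node $x$, keep the trivial route at $x$. Then, for each proper ancestor $y$ of $x$, from $p(x)$ up to $r$:
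   - The candidates are the routes from $x$ to $y$ that extend a kept route by one step.
   - Discard a candidate if its rim $\Lambda$ meets $c$ sets $Y_1,\dots,Y_c$ of another candidate, and record one such witness. Keep the rest.
4. **Paths.** List the rims of all candidate routes. For every recorded witness, also list $\Lambda$ and all sets
$$Y_i\cap\operatorname{cl}\Big(\Lambda\cup\bigcup_{j\in J}Y_j\Big),\qquad 1\le i\le c,\quad J\subseteq\{1,\dots,c\}. \tag{3.2}$$
Choose a spanning forest of each listed set, with one tree per component. The *dictionary* $\mathcal D$ consists of all paths in these forests, together with all single nodes and edges of $G$.

---

**Theorem 3.9 (dictionary).** *Algorithm 1 takes $n^{O(k^2)}$ operations. For every $x\in S$ it lists a connected set $\Lambda_0\subseteq S$ containing $x$ for which one of the following holds:*

1. *$r\in\Lambda_0$;*
2. *a recorded valid witness has $\Lambda=\Lambda_0$;*
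3. *a recorded valid witness has $\Lambda\subseteq N(H)$, for a hole $H$ such that $N(H)$ meets $\Lambda_0$.*

*Proof.* There are at most $6n^3$ chords. By Lemma 3.6, two members of $\mathcal P_j$ with the same chord have between $1$ and $2c-2$ conflicts. Lemma 3.2 gives $|\mathcal P_j|\le6n^3(6n^4+1)^{2c-2}$, so $|\mathcal H|=n^{O(k)}$. The codes of routes use at most $n(|\mathcal H|+1)$ argument–value pairs. By Lemmas 3.8 and 3.2, only $n^{O(k^2)}$ routes are kept. All other work is polynomial in these numbers and in $2^c$.

Consider a hole $H$. If none of its true pieces is ever discarded, then by induction $\mathcal P_j$ contains all of them with at most $j$ triangles. As $G$ has fewer than $2n$ triangles, Lemma 3.5 gives $H\in\mathcal H$.

Suppose instead that a true piece $F$ with chord $\chi$ is discarded because of $F'$. The set $F'$ is stable over $K(\chi)\subseteq B$, so the components of $F'\cap S$ are blockers by Lemma 2.4(d). Since $F\subseteq B$, each of them lies in a single component of $F'\setminus F$. The rim of $F$ is a connected subset of $N(H)$. The recorded witness is therefore valid.

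Now define the *true route* from $x$ to $r$ by letting $H_i$ be the hole containing $p(x_{i-1})$, or $\emptyset$ if that node is in $S$. Its nodes $x_i$ lie in $S$, and no hole is used twice. By Lemma 2.4(c), the rim of every prefix is a connected subset of $S$. Take the longest prefix that is a candidate in step 3, and let $\Lambda_0$ be its rim.

If this prefix ends at $r$, we have case 1. If it is discarded, its witness is valid because the members of $\mathcal H$ are stable, and we have case 2. Otherwise the next step uses a hole $H\notin\mathcal H$, and the preceding paragraph gives case 3. ∎

## 4. From the dictionary to a tree decomposition.

Recall that a tree decomposition of a graph is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree.

**Theorem 4.1 (structure of the optimum).** *The set $S$ has a tree decomposition with at most $2n$ bags, each of which contains $T$ and is a union of at most $\beta=O(k)$ paths from $\mathcal D$.*

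The bags may have many nodes. What matters is that there are only $n^{O(k^3)}$ possible bags. The constructions in this section serve the analysis only.

A *tile* is a path $Q$ of $G$ such that $Q\cap S$ is empty or is a subpath of $Q$ belonging to $\mathcal D$. Edges are tiles, and subpaths of tiles are tiles. Let $d(u,v)$ be the least number of tiles that form a walk from $u$ to $v$. All distances in this section refer to this metric.

A listed connected subset of $S$ has diameter at most $1$. A node of a hole $H$ is within distance $1$ of every node of $H\cup N(H)$.

**Lemma 4.2.** *For every node $x$ there is a blocker all of whose nodes are within distance $17$ of $x$.*

*Proof.* Apply Theorem 3.9 to a node of $S$ within distance $1$ of $x$. In case 1, take the blocker $\{r\}$. Otherwise there is a valid witness $(\Lambda;Y_1,\dots,Y_c)$ with all of $\Lambda$ within distance $4$ of $x$.

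*Choosing the blocker.* Let $\mathcal X$ consist of all components of all sets $Y_i\cap S$. For each $i$ choose a member $X_i\subseteq Y_i$ that meets $\Lambda$. At least $50k+1$ of the $X_i$ are plain in $\mathcal X$. On their indices, draw an arrow from $i$ to $j\ne i$ if $Y_j$ contains a member linked to $X_i$. All outdegrees are at most two, so every subgraph has a node of total degree at most four, and five colors suffice for a proper coloring. Hence there is a set $J$ of $10k+1$ such indices with no arrows between them.

Apply Lemma 2.5 again, now to the family $\{X_j:j\in J\}$, and fix $i\in J$ such that $X_i$ is plain in this family too. Put
$$R=\bigcup_{j\in J\setminus\{i\}}Y_j,\qquad A=\operatorname{cl}(\Lambda\cup R).$$

*The closure $A$ contains $X_i$.* Otherwise a component $X'$ of $S\setminus A$ meets $X_i$. Since $V\setminus A$ is stable, $X'$ is a blocker. It avoids the connected set $W=\Lambda\cup\bigcup_{j\in J\setminus\{i\}}X_j$. Some seed $t$ therefore lies outside the component of $S\setminus X'$ that contains $W$. A path in $S$ from $t$ to $W$ meets $X'$ before it meets $W$. Continuing inside $X'$, we reach $X_i$ without meeting $W$. Thus $t$ is linked to $X_i$ in $\{X_j:j\in J\}$, a contradiction.

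*At most four holes adjacent to $X_i$ meet $A$.* Let $H$ be such a hole. By Lemma 2.4(a), it meets some $Y_j$ with $j\in J\setminus\{i\}$. Since $Y_j$ is connected and meets $S$, some member $X''\subseteq Y_j$ of $\mathcal X$ meets $N(H)$. By the choice of $J$, the member $X''$ is not linked to $X_i$ in $\mathcal X$.

The set $N(H)$ is connected, so $X_i$ and $X''$ are joined by a chain of links between members that meet $N(H)$. A shortest such chain starts with three distinct members $X_i,X^{1},X^{2}$, all adjacent to $H$. Because $X_i$ is plain in $\mathcal X$, there are at most two possible triples. Each triple is adjacent to at most two holes, since $G$ has no $K_{3,3}$ minor.

*The blocker $X_i$ is small.* Choose as *centers* a node $z\in X_i\cap\Lambda$ and one node in each of these holes. The set $Y_i\cap A$ is listed in (3.2) and contains $X_i$. So each $u\in X_i$ is joined to $z$ by a dictionary path within $Y_i\cap A$.

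If this path lies in $S$, then $d(u,z)\le1$. Otherwise it stays in $X_i$ until it first leaves $S$, and it then enters one of the holes just counted. Continuing inside that hole gives a tile from $u$ to its center. Every node of $X_i$ is thus within distance $1$ of one of at most five centers. Centers of adjacent nodes are within distance $3$, and $X_i$ is connected. Hence all of $X_i$ is within distance $4\cdot3+1=13$ of $z$. ∎

Let $L_j=\{v:d(r,v)=j\}$ be the $j$th *layer*. For every seed $t$, fix a shortest walk of tiles from $r$ to $t$. Call the ends $r=t_0,t_1,\dots,t_{d(r,t)}=t$ of its tiles *hubs*, so that $t_j\in L_j$. Let $\Gamma$ be the union of these walks, and put $\rho=19$.

**Lemma 4.3.** *Every node is within distance $\rho$ of a hub. Moreover, there is a family of tiles with connected union $Z\supseteq\Gamma$ such that each layer meets $O(k)$ of these tiles and each component of $V\setminus Z$ lies in $3\rho+2$ consecutive layers.*

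*Proof.* Take $\Gamma\cap S$ and add $N(H)$ for every hole $H$ that meets $\Gamma$. The result is a connected subset of $S$ containing $T$, so it meets every blocker. By Lemma 4.2, every node is within distance $18$ of $\Gamma$, and hence within distance $19$ of a hub. For each node $v$, fix such a hub $h(v)$ and a walk $\omega_v$ of at most $\rho$ tiles from $v$ to $h(v)$.

An edge set with all degrees even equals $\partial D$ for a set $D$ of triangles, unique up to complementation. It *separates* two nodes not on it if the triangles at one are in $D$ and the triangles at the other are not. Every path between these nodes then meets it. If a sum modulo 2 of such edge sets separates two nodes that lie on none of the summands, then one of the summands separates them.

Fix $j>\rho$. Let $C_j$ be the boundary of the set of triangles that have a corner in a layer below $j$. All edges of $C_j$ lie within $L_j$, and $C_j$ separates $r$ from every node in a layer above $j$. For $uv\in C_j$, call the walk formed by $\omega_u$, $uv$, and $\omega_v$ an *arc*. It has at most $2\rho+1$ tiles and lies in the layers $j-\rho,\dots,j+\rho$.

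Regard the arcs as the edges of a multigraph on the at most $(2\rho+1)k$ hubs in these layers. Since all degrees in $C_j$ are even, so are all degrees in this multigraph, and the arcs sum to $C_j$ modulo 2. Choose a spanning forest of the multigraph. Then $C_j$ is a sum of fundamental cycles, each read as an edge set of $G$. For every seed in a layer above $j+\rho$, choose a fundamental cycle that separates it from $r$. Let $Z_j$ consist of the forest arcs and the at most $k$ further arcs of the chosen cycles. It has $O(k)$ tiles.

A node in a layer below $j-\rho$ is joined to $r$ outside $Z_j$. A node $v$ in a layer above $j+2\rho$ is joined to a seed through layers above $j+\rho$: follow $\omega_v$, and then the remainder of the walk from $r$ that contains $h(v)$. Consequently, every path between nodes of these two kinds meets $Z_j$.

Let $Z=\Gamma\cup\bigcup_{j>\rho}Z_j$. It is connected because arcs end at hubs. A layer meets $O(1)$ of the sets $Z_j$ and $O(k)$ tiles of $\Gamma$. Finally, a connected set that meets $L_a$ and $L_b$ with $b>a+3\rho+1$ must meet $Z_{a+\rho+1}$. ∎

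*Proof of Theorem 4.1.* We partition $V$ into connected *parts*. The first part is $Z$, and every later part will be a union of at most $3\rho$ tiles. We maintain the invariant that each component $\Omega$ of the uncovered nodes is adjacent to at most three parts $P_1,\dots,P_q$, and that these are pairwise adjacent. In particular, $V\setminus\Omega$ is connected.

Give the nodes of $P_i$ color $i$. For $v\in\Omega$, cut $\omega_v$ just before it first leaves $\Omega$, and give $v$ the color of the part it was about to enter. We claim that some triangle meeting $\Omega$ carries all $q$ colors. This is clear for $q=1$. For $q\geq 2$, order the edges leaving $\Omega$ along the dual cycle given by (D), and color each by its outer end. If $q=2$, two consecutive edges have different colors, and their common triangle will do.

If $q=3$, every color occupies an interval of the cycle. Otherwise one part and the union of the other two would be disjoint connected sets joining alternating boundary points of a disk. Hence exactly one consecutive pair of edges has colors $\{1,2\}$. Count the pairs consisting of a triangle meeting $\Omega$ and an edge of it whose ends have colors $\{1,2\}$. Edges with an end in $\Omega$ are counted twice, and all other edges together contribute one. Some triangle therefore contributes an odd number, and it has all three colors.

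Let the new part $P$ be the union of the truncated walks from the corners of this triangle that lie in $\Omega$. It is connected and adjacent to all of $P_1,\dots,P_q$. Since $G$ has no $K_5$ minor, each component of $\Omega\setminus P$ is adjacent to at most three of $P,P_1,\dots,P_q$. The invariant is preserved.

We now arrange the tiles in bags. For each layer index $a$, let $\mathcal B_a$ consist of the tiles of $Z$ that meet one of the layers $a-1,\dots,a+3\rho+2$. Join these bags in a path.

Let $\Omega_0$ be a component of $V\setminus Z$ with lowest layer $L_a$. All tiles of $Z$ adjacent to $\Omega_0$ are in $\mathcal B_a$. For each $\Omega\subseteq\Omega_0$ processed above, create a bag consisting of $\mathcal B_a$, the tiles of $P$, and the tiles of those $P_i$ that differ from $Z$. Attach it to the bag of the region from which $\Omega$ arose, or to $\mathcal B_a$ if $\Omega=\Omega_0$.

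There are at most $2n$ bags, each with $O(k)$ tiles. The bags containing a given tile form a subtree. Any two tiles that intersect or are adjacent share a bag. Replacing each bag by the union of its tiles thus gives a tree decomposition of $G$. Intersect every bag with $S$, which turns each tile into a dictionary path or the empty set, and add the $k$ seeds. ∎

## 5. MAP inference over the dictionary.

Call a union of at most $2\beta$ dictionary paths a *frame*. A *state* is a frame $K$ together with a partition of $K$ that splits no component of $K$. There are $n^{O(k^3)}$ states. A set $A$ *realizes* a state if $K\subseteq A$ and every class of the partition lies within one component of $A$.

We keep a table with at most one set for each state. To *offer* a set $A$ means to store it at every state that it realizes and whose entry is missing or has a larger value of $f$.

---

**Algorithm 2.** Exact seeded MAP inference.

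1. Compute $\mathcal D$ by Algorithm 1, and offer every frame.
2. Repeat $6n+1$ times: offer $A_1\cup A_2$ for all $A_1,A_2$ that are stored at the start of the round.
3. Let $A$ be the entry for the frame $T$ with a single class. Return the component of $\operatorname{cl}(A)$ that contains $T$.

---

*Proof of Theorem 2.1.* The algorithm takes $n^{O(k^3)}$ operations. For a frame $K$ and a set $W$ with $K\subseteq W\subseteq S$, consider the state in which $K$ is partitioned by the components of $W$. Call $(W,K)$ *solved* once this state has an entry $A$ with $f(A)\le f(W)$. We use three rules.

1. The pair $(K,K)$ is solved after step 1.
2. If $(W,K)$ is solved and $K'\subseteq K$ is a frame, then $(W,K')$ is solved at most one round later.
3. Suppose that $(W_1,K_1)$ and $(W_2,K_2)$ are solved, that $W_1\cap W_2=K_1\subseteq K_2$, and that $U=W_1\setminus K_1$ has no neighbor in $S\setminus W_1$. Then $(W_1\cup W_2,K_2)$ is solved at most one round later.

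The first two rules are immediate. For the third, let $A_1,A_2$ be the two entries. A path in $W_1\cup W_2$ between nodes of $K_2$ splits into paths in $W_1$ with ends in $K_1$ and paths in $W_2$ with ends in $K_2$. Hence $A_1\cup A_2$ realizes the required state. Since $f$ is submodular and monotone,

$$f(A_1\cup A_2)\le f(A_1)+f(A_2)-f(K_1)\le f(W_1)+f(W_2)-f(K_1). \tag{5.1}$$

Let $C=\operatorname{cl}(W_1\cup W_2)$ and $C'=\operatorname{cl}(K_1)$. Both lie in $S$, because $B$ is stable. They therefore agree on $N(U)\subseteq K_1\cup B$, and exchanging their labels on $U$ preserves the sum of their energies. The exchange produces a superset of $W_1$ and a superset of $W_2$. It follows that
$$f(W_1)+f(W_2)\le f(W_1\cup W_2)+f(K_1).$$
Together with (5.1), this proves the third rule.

Root the decomposition of Theorem 4.1. Let $K_\tau$ be the bag at $\tau$, and let $W_\tau$ be the union of the bags in its subtree. Suppose that $(W_\sigma,K_\sigma)$ is solved for a child $\sigma$ of $\tau$. Rule 3 with $W_2=K_2=K_\sigma\cup K_\tau$, followed by rule 2, solves $(W_\sigma\cup K_\tau,K_\tau)$. Merging the children one at a time by rule 3 then solves $(W_\tau,K_\tau)$. This takes at most three rounds per tree edge. One more round solves $(S,T)$.

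The set $A$ in step 3 thus connects $T$ and satisfies $f(A)\le E(S)$. The energy is nonnegative and additive over components, so the returned component has energy at most $E(S)$. ∎

## 6. Conclusions.

On planar graphs, MAP inference under a connectedness potential can be carried out exactly in polynomial time whenever a bounded number of components or seeds have to be joined. The result also covers 8-connectedness for energies on the 4-neighborhood: place a node with zero coefficients in each grid square and join it to the four corners.

This is a complexity result. The exponent is far too large for practical use, and we report no experiments. It remains open whether the running time can be reduced to $g(k)\,n^{O(1)}$ for some function $g$, and whether the theorem extends to all graph classes that exclude a minor. We also make no claim about approximation when $k$ is unbounded.

## Appendix A. Proofs.

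*Proof of Theorem 1.1 from Theorem 2.1.* Let $A^*$ be an unconstrained minimizer. By (2.1), both $E(A\cup A^*)\le E(A)$ and $E(A\cap A^*)\le E(A)$ hold for all $A$.

(b) The energy $E'(A)=E(A\cup A^*)-E(A^*)$ is nonnegative and has the form (1.1). Let $S$ solve the seeded problem for $E'$. If $A$ is feasible for C1 and $A_0$ is its component containing $T$, then
$$E'(S)\le E'(A_0)\le E'(A)\le E(A)-E(A^*).$$
Hence $S\cup A^*$ is optimal.

(a) Let $C_1,\dots,C_k$ be the components of $A^*$. Each minimizes $E$ among its own subsets. For $I\subseteq\{1,\dots,k\}$, let $C_I=\bigcup_{i\in I}C_i$, and obtain $G_I$ by deleting $A^*\setminus C_I$. Every node set $A$ of $G_I$ satisfies $E(A)\ge E(A\cap A^*)\ge E(C_I)$. In particular, sets disjoint from $A^*$ have nonnegative energy.

For $I\ne\emptyset$, apply Theorem 2.1 in $G_I$ to the energy $E(A\cup C_I)-E(C_I)$, with one seed in each $C_i$, $i\in I$. Adding $C_I$ to the result gives a minimum-energy connected superset $S_I$ of $C_I$ in $G_I$. We skip those $I$ for which no such set exists. Return the best union of at most $m$ sets $S_I$ with pairwise disjoint index sets, the empty union included. There are at most $(k+1)^k$ such unions, and all are feasible.

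To prove optimality, let $A$ be an optimal set. If $A$ meets $C_i$, then adding $C_i$ increases neither the number of components nor, by (2.1), the energy. Components disjoint from $A^*$ can be deleted. We may thus assume that the components of $A$ intersect $A^*$ in sets $C_{I_1},\dots,C_{I_q}$ with disjoint nonempty index sets. Then $E(A)\ge\sum_jE(S_{I_j})$. Each $S_{I_j}$ intersects the union of the others in a set disjoint from $A^*$. Repeated use of (2.1) gives $\sum_jE(S_{I_j})\ge E(\bigcup_jS_{I_j})$. ∎

*Proof of Lemma 2.4.* (a) Let $O$ be the stable set and $C=\operatorname{cl}(A)$. Stability gives $E(C\cup(V\setminus O))\ge E(V\setminus O)$, so (2.1) gives $E(C\setminus O)\le E(C)$. Since $A\subseteq C\setminus O$, the minimality of $C$ implies $C\cap O=\emptyset$.

(b) If $A\supseteq S$, the component of $A$ containing $S$ is feasible and all other components have nonnegative energy. Thus $E(A)\ge E(S)$, and $B$ is stable. For $W\subseteq F\setminus K$, the equality case of (2.1) gives
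$$\bar E(F\setminus W)-\bar E(F)=\bar E(B\setminus W)-\bar E(B)\ge0.$$

(c) The set $S$ is connected and every other hole is adjacent to it, so $V\setminus H$ is connected. Now apply (D).

(d) Let $X$ be a component of $O\cap S$. The equality case of (2.1), the inequality (2.1), and stability give, in this order,
$$\bar E(B\cup X)-\bar E(B)=\bar E(B\cup O)-\bar E((B\cup O)\setminus X)\le\bar E(O)-\bar E(O\setminus X)\le0.$$
Hence $E(S\setminus X)\le E(S)$. A component of $S\setminus X$ containing $T$ would be an optimal solution with fewer nodes than $S$. ∎

*Proof of Lemma 2.5.* In $S$, contract each member to one node. Let $\Theta$ be a minimal subtree containing the images of all seeds. Every member is a node of $\Theta$, because it is a blocker. Call the seed images and the nodes of degree at least three in $\Theta$ *special*. There are at most $2k$ special nodes, and they divide $\Theta$ into at most $2k$ segments.

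Let $X'$ be a member that is not special. No path avoiding $X'$ joins the two components of $\Theta-X'$, since otherwise $X'$ would not be a blocker. Now suppose that a member $X$ has a nonspecial member on each side within its segment. Then $X$ can be linked only to the nearest member on each side, and to no seed.

Exclude the special members, as well as the first two and last two nonspecial members of every segment. At most $10k$ members are excluded, and all others are plain. ∎

*Proof of Lemma 3.2.* Represent a partial function $\psi$ by the indicator vector $x_\psi\in\{0,1\}^M$ of its argument–value pairs. The number of its conflicts with a fixed $\varphi$ is a linear form $\ell_\varphi(x_\psi)$. The polynomial $\prod_{j=1}^q(\ell_\varphi(x)-j)$ is nonzero at $x_\varphi$ and vanishes at every other member of the family. These polynomials are therefore linearly independent. The space of polynomials of degree at most $q$ has dimension at most $(M+1)^q$. ∎

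*Proof of Lemma 3.4.* Write $K=K(\chi)$ and $D=D(F,e)$. By the definition of $K$,

$$x\in K\ \text{ and }\ p(x)\in F\quad\Longrightarrow\quad p(x)\in K. \tag{A.1}$$

Every edge of $\partial D$ with an end in $F$ is either $e$ or a stem. Suppose that some node of $F\setminus K$ lies on $\partial D$, and choose such a node $x$ deepest in the spanning tree. It is not an end of $e$, so it lies on at least two stems in $\partial D$. One of them leads to a child $x'\in F$. By (A.1) we have $x'\notin K$, contradicting the choice of $x$.

Thus a node of $F\setminus K$ has either all or none of its triangles in $D$. Such a node $x$ lies on $[y,y^F)$ for some corner $y$ of $D$, and by (A.1) the tree path from $y$ to $x$ avoids $K$. Starting at $y$, each node of this path in turn is a corner of $D$ and has all its triangles in $D$.

For the rim we use induction on $|D|$. Let $e=(u,v)$ have apex $w$. If $uw$ is a stem, then $u^F=w^F$. If it is a gate, the connected rim of the corresponding child contains $u^F$ and $w^F$. Otherwise $u^F=u$ and $w^F=w$ are adjacent. The same holds for $wv$. The rim consists of these three exits and the rims of the children, so it is connected. ∎

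*Proof of Lemma 3.5.* At least $3|H|/2$ edges have an end in $H$, and only $|H|$ of them are stems. So $H$ has a gate. Deleting all gates leaves $G$ connected, since $V\setminus H$ is connected and the stems join every node of $H$ to it. A dual cycle is an edge cut, so the gates form a forest in the dual graph.

The corners of $D(H,e)$ have the same exits for $H_e$ as for $H$. Hence $(H_e,e)$ is a piece with triangle set $D(H,e)$, and its subpieces are true pieces. Each of its triangles has a corner in $H$, so all exits lie in $N(H)$.

Let $K$ be the node set of its chord. By Lemma 3.4, every neighbor of a node of $H_e\setminus K$ is a corner of $D(H,e)$, and so lies in $H_e$ or in $S$. Lemma 2.4(b) gives stability over $K$.

Finally, let $D=D(H,e)\cup D(H,\bar e)$. No gate lies in $\partial D$. A deepest node of $H$ on $\partial D$ would lie on two stems in $\partial D$, one of them leading to a deeper such node. So no node of $H$ lies on $\partial D$. As $H$ is connected and contains an end of $e$, all its nodes are corners of $D$. Hence $H=H_e\cup H_{\bar e}$. ∎

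*Proof of Lemma 3.6.* If there is no conflict, the corners of $\Delta(e)$ have the same exits in both pieces. The children then exist on the same sides, have the same chords, and have no conflicts. Induction and (3.1) give $F=F'$.

At a conflict with apex $w$, the exits $w^F$ and $w^{F'}$ are distinct nodes of the tree path from $w$ to $r$. Given $2c-1$ conflicts, we may assume that $w^F$ comes first in $c$ of them. For each of these, $z=w^F$ lies in the rim of $F$ and in $F'\setminus F$. We show that these nodes lie in distinct components of $F'\setminus F$.

Take two such conflicts $\chi_1,\chi_2$, with apexes $w_1,w_2$ and nodes $z_1,z_2$. They belong to distinct subpieces $F'_1,F'_2$ of $F'$. Number them so that the root triangle $\Delta_2$ of the second is not in the triangle set $D'_1$ of the first. Put $K_1=K(\chi_1)\subseteq F\cap F'$.

The tree path from $w_i$ to $z_i$ lies in $F'$. The two paths forming $K_1$ run up to their exits from $F'$. So if this tree path met $K_1$, we would have $z_i\in K_1\subseteq F$, which is false. Consequently, if $z_1$ and $z_2$ were in one component of $F'\setminus F$, then $w_1$ and $w_2$ would be joined within $F'\setminus K_1$.

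By Lemma 3.4, all neighbors of a node of $F'_1\setminus K_1$ are corners of $D'_1$, so those in $F'$ belong to $F'_1$. Since $w_1\in F'_1\setminus K_1$, we would get $w_2\in F'_1\setminus K_1$. Lemma 3.4 would then give $\Delta_2\in D'_1$, a contradiction. ∎

*Proof of Lemma 3.8.* Routes move strictly toward $r$, so neither route is a proper prefix of the other. The first step in which they differ is a conflict.

Consider any conflict at a node $x$, with values $H\ne H'$. If $H=\emptyset$, then $p(x)$ lies in $H'$ and in the rim of the first route. The case $H'=\emptyset$ is symmetric. Otherwise both sets contain $p(x)$, and one of them, say $H'$, is not contained in the other. Being connected, $H'$ meets $N(H)$.

In every case, the set chosen at $x$ by one route meets the rim of the other. Among $2c-1$ conflicts, at least $c$ have the same direction, and these involve $c$ different sets. ∎

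## Appendix B. Hardness without planarity.

We prove Theorem 1.2, first for general graphs. Take a 3SAT formula with $\nu$ variables, and add the clause $x\vee\neg x$ for each variable $x$. Number the clauses $1,\dots,m$. Introduce the following nodes, which we identify with their $0/1$ labels:

- two nodes $s$ and $t$;
- a node $u_{i,\lambda}$ for $0\le i\le m$ and each literal $\lambda$;
- a node $h_{i,b}$ for each literal $b$ of clause $i$;
- a node $v_{i,b,\lambda}$ for each such pair $i,b$ and each literal $\lambda\ne\neg b$.

Define
$$E_1=\sum_\lambda\Big(-u_{m,\lambda}+\sum_{i=1}^m\Big[u_{i,\lambda}\Big(1-\sum_bv_{i,b,\lambda}\Big)+\sum_bv_{i,b,\lambda}(1-u_{i-1,\lambda})\Big]\Big),$$
$$E_2=\sum_{i,b}h_{i,b}+2\sum_{i,b,\lambda}v_{i,b,\lambda}(1-h_{i,b}),$$
and $E=E_1+ME_2-M'(s+t)$. Here $M$ exceeds the sum of the absolute values of the coefficients of $E_1$, and $M'=(m+1)M$. Join all pairs of nodes that occur in a product. Also join $s$ to every $u_{0,\lambda}$ and $t$ to every $u_{m,\lambda}$. Then $E$ has the form (1.1).

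If $E_2=0$, all $h$ and $v$ vanish and $E_1\ge0$. Otherwise $E_1+ME_2>0$. Hence $\{s,t\}$ is an unconstrained minimizer with two components. We claim that C0, and likewise C1 with seeds $s,t$, has a solution of energy at most $mM-\nu-2M'$ exactly when the formula is satisfiable.

Given a satisfying assignment, choose a true literal $b_i$ in each clause. Select $s$, $t$, all $h_{i,b_i}$, and all $u_{i,\lambda}$ and $v_{i,b_i,\lambda}$ with $\lambda$ true. This set is connected and attains the bound.

Conversely, a feasible set within the bound contains $s$ and $t$, and hence a path between them. It therefore contains a node $v_{i,b,\lambda}$ for every $i$, so every clause contributes at least $1$ to $E_2$. The bound forces equality. Thus exactly one $h_{i,b_i}$ is selected for each $i$, and all selected $v_{i,b,\lambda}$ have $b=b_i$.

All bracketed terms in $E_1$ are now nonnegative. A literal $\lambda$ contributes $-1$ only if $v_{i,b_i,\lambda}$ is selected for every $i$, which means that no $b_i$ equals $\neg\lambda$. The added clauses allow this for at most one literal of each variable. Since $E_1\le-\nu$, it holds for exactly one. These literals form an assignment under which every $b_i$ is true.

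It remains to move the instance to a grid with the 6-neighborhood. Number the nodes and the edges. In a sufficiently large box, assign to node $a$ the line of voxels $(\ast,2a,0)$. For edge number $e$, with ends $a<a'$, also assign to $a$ the line $(2e,\ast,2)$ and the voxels $(2e,2a,1)$ and $(2e,2a',1)$. The resulting voxel sets are disjoint and connected, and two of them are adjacent exactly when their nodes are.

Give unused voxels a prohibitive cost, and put a prohibitive Potts penalty on the edges inside each set. Place $\theta_a$ on one voxel of the set of $a$, and $\theta_{aa'}$ on the edge between the two sets. The labelings that avoid the prohibitive costs correspond to those of the original graph, with the same energies and the same components. ∎
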